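\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
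\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Frequency Theorem without Time-Domain Assumptions and Sharp Regularity of Quadratic Lyapunov Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Frequency Theorem of M.~Anikushin derives a quadratic Lyapunov functional from a frequency inequality for an unbounded Hermitian form. Besides resolvent bounds, it assumes controllability, continuity of the integral cost and a Parseval identity for this cost. We remove these three assumptions, as well as the need for a semigroup, and determine where the functional is continuous. If the resolvent grows at most polynomially on the imaginary axis, the functional exists on sufficiently smooth states for every form that is bounded in the graph norm and satisfies the frequency inequality. Under uniform frequency-domain bounds, which follow from those of Anikushin, it is bounded on the traces of square summable processes up to an explicit weight. This weight is at most logarithmic, and it is bounded for forms on UMD spaces and on spaces of continuous functions. For every form there is a system for which the weight is optimal, and for every exponentially stable semigroup there is a form for which the trace space is optimal. As an application we treat delay equations of neutral and mixed type under one condition on the characteristic matrix.
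\end{abstract}

\tableofcontents

\section{Introduction}
The setting and the results come first, and earlier work is discussed after them. All spaces are complex, and $\cL(\EE;\MM)$ stands for the bounded linear operators from $\EE$ to $\MM$. Hilbert norms are written as $|\cdot|$ when the space is clear. For a Hermitian quadratic form $\cG$ we write $\cG[x,y]$ for its sesquilinear form (linear in $x$) and $\|\cG\|$ for the norm of the latter. We put $\langle\omega\rangle:=1+|\omega|$ and use the unitary Fourier transform. The letter $c$ denotes constants that may change from line to line.

Let $\UU$, $\WW$ and $\WW_{-}$ be Hilbert spaces with $\WW$ continuously embedded into $\WW_{-}$. Given $E\in\cL(\UU;\WW)$ and $S\in\cL(\UU;\WW_{-})$, we study the \textit{control system}
\begin{equation}\label{EQ:System}
\frac{d}{dt}Ez(t)=Sz(t).
\end{equation}
One should think of $z$ as the pair of a state and a control, and of $Ez$ as the state. Nothing is assumed about the Cauchy problem. The space $\DD:=\{z\in\UU \mid Sz\in\WW\}$ with the norm $|z|^{2}_{\DD}:=|z|^{2}_{\UU}+|Sz|^{2}_{\WW}$ is a Hilbert space\footnote{Every closed operator $S\colon\DD\subset\UU\to\WW$ arises in this way. Take $\WW_{-}:=(\UU\times\WW)/\{(z,-Sz)\mid z\in\DD\}$, identify $\eta\in\WW$ with the class of $(0,\eta)$, and for $z\in\UU$ let $Sz$ be the class of $(z,0)$.}. Below $|z|$ always means $|z|_{\UU}$. We fix an arbitrary bounded Hermitian form $\cF$ on $\DD$ and put
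\[
R_{\omega}:=i\omega E-S\in\cL(\DD;\WW),\qquad
\alpha_{2}:=\inf\Big\{\frac{\cF(z)}{|z|^{2}} \ \Big|\ \omega\in\R,\ 0\ne z\in\DD,\ R_{\omega}z=0\Big\}.
\]
The condition $\alpha_{2}>0$ is the \textit{frequency inequality}. We shall use two assumptions, both posed in the frequency domain.
\begin{description}
\item[\textbf{(POL$_{k}$)}] Here $k\geq0$ is an integer. There is $K>0$ such that for all $\omega\in\R$ and $\eta\in\WW$ the equation $R_{\omega}z=\eta$ has a solution $z\in\DD$ with $|z|\leq K\langle\omega\rangle^{k}|\eta|$.
\item[\textbf{(MES)}] We have $\cF(z)=\cG(Cz)$, where $\cG$ is a bounded Hermitian form on a Banach space $\MM$ and the linear operator $C\colon\DD\to\MM$ satisfies, for some $K>0$,
\[
\|Cz\|^{2}_{\MM}\leq K^{2}\big(|z|^{2}+|R_{\omega}z|^{2}\big)\quad\text{for all } z\in\DD,\ \omega\in\R.
\]
\end{description}

\begin{example}[The setting of \cite{Anikushin}]\label{EX:Main}
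Let $A$ generate a $C_{0}$-semigroup $G(t)$ in a Hilbert space $\HH$, let $B\in\cL(\Xi;\HH)$ for a Hilbert space $\Xi$, and let $\cD(A)\subset\WW\subset\HH$ continuously. The equation $\dot v=Av+B\xi$ is \eqref{EQ:System} with $\UU=\WW\times\Xi$, $E(v,\xi)=v$, $S(v,\xi)=Av+B\xi$ and $\WW_{-}$ equal to the extrapolation space of $A$. Then $\DD=\{(v,\xi)\in\cD(A)\times\Xi\mid Av+B\xi\in\WW\}$, and $\alpha_{2}$ is the number with the same name in \cite{Anikushin}.

Assumption \textbf{(RES)} of \cite{Anikushin} asks for a Banach space $\EE$ with continuous inclusions $\cD(A)\subset\EE\subset\WW$ such that $\cF$ is bounded on $\EE\times\Xi$, the spectrum of $A$ avoids $i\R$, and
\[
\sup_{\omega\in\R}\Big(\|(i\omega-A)^{-1}\|_{\cL(\WW;\EE)}+\|(i\omega-A)^{-1}B\|_{\cL(\Xi;\EE)}\Big)<\infty .
\]
It implies (POL$_{0}$), with $z=((i\omega-A)^{-1}\eta,0)$. It also implies (MES), with $\MM=\EE\times\Xi$ and $C$ the inclusion, because $v=(i\omega-A)^{-1}(B\xi+R_{\omega}z)$ for $z=(v,\xi)\in\DD$.
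\end{example}

A \textit{process} on an interval $I$ is a function $z\in L_{2}(I;\UU)$ whose \textit{residual}, the $\WW_{-}$-valued distribution $\eta_{z}:=\frac{d}{dt}Ez-Sz$, belongs to $L_{2}(I;\WW)$. Its \textit{state} $v_{z}:=Ez$ lies in $W^{1,2}(I;\WW_{-})$, so it has a value at every point. A process is a \textit{solution} if $\eta_{z}=0$. It is \textit{strong} if $z\in L_{2}(I;\DD)$. Thus strong processes are the functions $z\in L_{2}(I;\DD)$ with $Ez\in W^{1,2}(I;\WW)$.

Let $\cZ$ be the space of all processes on $\R$. For an integer $m\geq0$ let $\cX_{m}$ consist of the strong $z\in\cZ$ with $\eta_{z}\in W^{m,2}(\R;\WW)$ and $\eta_{z}^{(j)}(0)=0$ for $0\leq j<m$. These are Hilbert spaces with the norms
\[
\|z\|^{2}_{\cZ}:=\int_{\R}\big(|z|^{2}+|\eta_{z}|^{2}\big)dt,\qquad
\|z\|^{2}_{\cX_{m}}:=\int_{\R}\Big(|z|^{2}_{\DD}+\sum_{j=0}^{m}|\eta_{z}^{(j)}|^{2}\Big)dt.
\]
Their \textit{trace spaces}, taken with the quotient norms, are
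\[
\TT:=\{v_{z}(0)\mid z\in\cZ\},\qquad \Sm_{m}:=\{v_{z}(0)\mid z\in\cX_{m}\}.
\]
In Example \ref{EX:Main} with $\WW=\HH$ we have $\Sm_{0}=[\HH,\cD(A)]_{1/2}$ by the trace theorem of \cite[Chapter 1]{LionsMagenes}. In the same case, multiplication by a cut-off function shows that $\TT$ contains the state of every mild solution at every positive time, and that $\TT=\HH$ if $G(t)$ is a group.

We look for a Hermitian form $V$ such that solutions on $[0,T]$ satisfy the \textit{Lyapunov inequality}
\begin{equation}\label{EQ:Lyap}
V(v_{z}(T))-V(v_{z}(0))+\int_{0}^{T}\cF(z(t))dt\geq\delta\int_{0}^{T}|z(t)|^{2}dt .
\end{equation}

\begin{theorem}\label{TH:Existence}
Let {\rm(POL$_{k}$)} hold. Put $m=k$ if {\rm(MES)} holds, and $m=k+2$ otherwise.

1). For every $\delta<\alpha_{2}$ there is a bounded Hermitian form $V$ on $\Sm_{m}$ such that \eqref{EQ:Lyap} holds for all strong solutions with $v_{z}(0),v_{z}(T)\in\Sm_{m}$. These include all solutions from $C^{m}([0,T];\DD)$.

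2). If such a form exists for some $\delta$, then $\alpha_{2}\geq\delta$. Hence it exists for some $\delta>0$ if and only if $\alpha_{2}>0$.
\end{theorem}

For $m=0$ we can say exactly how regular $V$ is. For a finitely supported sequence $x=(x_{j})_{j\in\mathbb{Z}}$ in $\MM$ consider the real number
\[
H_{\cG}(x):=i\sum_{j\ne l}\frac{\cG[x_{j},x_{l}]}{j-l}.
\]
Let $h_{\cG}(N)$ be the supremum of $|H_{\cG}(x)|$ over the sequences supported on $N$ consecutive integers with $\sum\|x_{j}\|^{2}\leq1$. This is the best constant in Hilbert's inequality with $N$ terms for the form $\cG$. For a weight $w\geq1$ on $\R$ and $z\in\cZ$ put
\[
\|z\|^{2}_{w}:=\int_{\R}w(\omega)\big(|\hat z(\omega)|^{2}+|\hat\eta_{z}(\omega)|^{2}\big)d\omega,
\qquad\text{and let}\qquad w_{\cG}(\omega):=1+h_{\cG}(\lfloor|\omega|\rfloor+1).
\]
We always have $w_{\cG}(\omega)\leq c\log(2+|\omega|)$ by Lemma \ref{LEM:Hilbert}. The next condition says that $w_{\cG}$ is bounded.
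\begin{description}
\item[\textbf{(HI)}] $\sup_{N}h_{\cG}(N)<\infty$.
\end{description}
It does not involve the system. By Proposition \ref{PROP:HI} it holds for every bounded form if $\MM$ is a UMD space (for example, a Hilbert space or $L_{p}$ with $1<p<\infty$). It also holds for every bounded form on $C(Y;\mathbb{F})\times\Xi$, where $Y$ is compact and $\mathbb{F}$, $\Xi$ are Hilbert spaces.

\begin{theorem}\label{TH:Regularity}
Let {\rm(POL$_{0}$)} and {\rm(MES)} hold, and let $\delta<\alpha_{2}$. Then the form $V$ on $\Sm_{0}$ can be chosen so that the following holds.

1). Every strong solution satisfies \eqref{EQ:Lyap}. There is a symmetric operator $P\colon E\DD\to\WW$ with $V(v)=(v,Pv)_{\WW}$ on $E\DD$. If $E\DD$ is dense in $\WW$, then for some $\gamma>0$
\[
2\re(Sz,PEz)_{\WW}+\cF(z)\geq\delta|z|^{2}+\gamma^{-1}|PEz|^{2}\quad\text{for all } z\in\DD.
\]

2). We have $|V(v_{z}(0))|\leq c\|z\|^{2}_{w_{\cG}}$ for all strong $z\in\cZ$.

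3). Under {\rm(HI)}, $V$ extends to a bounded Hermitian form on $\TT$. For each interval $I$, the integral $\int_{I}\cF(z)dt$ extends by continuity from strong processes to a bounded form $\cJ_{I}$ on $\cZ$ that depends only on $z|_{I}$. With this meaning of the integral, \eqref{EQ:Lyap} holds for every solution with $v_{z}(0),v_{z}(T)\in\TT$. In particular, it holds between any two interior points of the interval on which an arbitrary solution is defined.
\end{theorem}

Theorem 1.2 of \cite{Anikushin} assumes (RES) and three further properties of an extended control system, for initial data in a prescribed Banach space $\EE_{0}$. They are $L_{2}$-controllability, continuity of the integral cost on the space of processes (called \textbf{(QF)} there), and the Parseval identity for this cost (called \textbf{(FT)}). Example \ref{EX:Main} and the two theorems give the following.

\begin{corollary}\label{COR:Main}
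In Example \ref{EX:Main} assume only {\rm(RES)}. Then $\alpha_{2}>0$ if and only if there are $\delta>0$ and a bounded Hermitian form $V$ on $\Sm_{0}$ such that all strong solutions satisfy \eqref{EQ:Lyap}. If $\EE$ is a UMD space or is isomorphic to $C(Y;\mathbb{F})$, then $V$ can be taken bounded on $\EE_{0}=\TT$, and \eqref{EQ:Lyap} holds for all mild solutions $v\in L_{2}(0,T;\WW)$ with $v(0),v(T)\in\TT$.
\end{corollary}

Under (MES) and (HI), the regulator problem of \cite[Theorem 1.1]{Anikushin} is also solvable on $\TT$ without (QF) and (FT); see Proposition \ref{PROP:Regulator}.

Note that the space on which $V$ is bounded is now part of the conclusion and cannot be prescribed freely. Nothing is lost in this way, because under the hypotheses of \cite{Anikushin} our functional agrees on $E\DD$ with the one constructed there (Remark \ref{REM:Same}). Moreover, neither the weight nor the space can be improved. To state this, consider Example \ref{EX:Main} with $\WW=\HH$. Call a bounded Hermitian form $V$ on $\cD(A)$ a \textit{weak Lyapunov functional} if \eqref{EQ:Lyap} holds with $\delta=0$ along the free motions $z(t)=(G(t)v,0)$, $v\in\cD(A)$.

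\begin{theorem}\label{TH:Sharp}
1). Let $\cG$ be any bounded Hermitian form on a Banach space $\MM$. Take $\HH=\Xi=\ell_{2}$, $\EE=\ell_{1}$, $B=I$ and $Ae_{j}=(ij-1)e_{j}$ for $j\geq1$. There are $C_{0}\in\cL(\ell_{1};\MM)$ and $\Lambda>0$ such that the form $\cF(v,\xi)=\cG(C_{0}v)+\Lambda|\xi|^{2}$ satisfies {\rm(RES)}, has $\alpha_{2}>0$, and has the following property.

Let $w\geq1$ be even and nondecreasing on $[0,\infty)$. If a weak Lyapunov functional satisfies $|V(v_{z}(0))|\leq c\|z\|^{2}_{w}$ for all strong $z\in\cZ$ with $v_{z}(0)\in\cD(A)$, then $w_{\cG}\leq c'w$ for some $c'$. If {\rm(HI)} fails, no weak Lyapunov functional is bounded in the norm of $\TT=\HH$.

2). Let $G(t)$ be any exponentially stable semigroup and let $B\in\cL(\Xi;\HH)$. There is a form $\cF$ with $\alpha_{2}>0$, satisfying {\rm(MES)} with a Hilbert space $\MM$, such that every weak Lyapunov functional obeys $V(v)\leq-\|v\|^{2}_{\TT}$ for all $v\in\cD(A)$.
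\end{theorem}

The term $\Lambda|\xi|^{2}$ changes the constants $h_{\cG}(N)$ by at most $\pi\Lambda$. So item 1) matches item 2) of Theorem \ref{TH:Regularity} for every $\cG$. Section \ref{SUBSEC:Examples} shows that the logarithm does occur, that $m=2$ cannot be lowered for $k=0$, and that the growth restriction in Theorem \ref{TH:Existence} cannot be dropped.

For semigroups and bounded forms the Frequency Theorem is due to A.L.~Likhtarnikov and V.A.~Yakubovich \cite{LY}. A.V.~Proskurnikov \cite{Proskurnikov} relaxed its controllability assumption by adding a penalized auxiliary control. The closest work to ours is that of M.~Anikushin \cite{Anikushin}, who extended both results to unbounded forms. In applications of his theorem, (QF) and (FT) are verified through a structural theory of solutions \cite{Anikushin,AnikushinComp}.

Other approaches impose either time-domain estimates or a special structure of the cost. M.~Weiss and G.~Weiss \cite{WW} treat stable well-posed systems. Unbounded storage functions for the scattering supply rate are studied by D.Z.~Arov and O.J.~Staffans \cite{AS} and by J.A.~Ball, S.~ter~Horst and M.~Kurula \cite{BHK}. Without well-posedness, M.R.~Opmeer and O.J.~Staffans \cite{OS} and T.~Reis \cite{Reis} construct value functions for nonnegative costs, while A.~Hastir and T.~Reis \cite{HR} allow indefinite costs but assume that a storage function exists. Polynomial and logarithmic corrections are familiar in resolvent tests for admissibility \cite{PSV,JPP}. We are not aware of earlier results that link the regularity of Lyapunov functionals with Hilbert's inequality for the form.

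Several ingredients below are borrowed. Penalizing the residual is Proskurnikov's idea, and the splitting in Lemma \ref{LEM:Penalty} follows \cite{Proskurnikov,Anikushin}. Bounding a storage function between the past and the future cost goes back to J.C.~Willems \cite{Willems}; for finite-dimensional costs with higher derivatives see \cite{WT}. Deducing from the parallelogram law that an infimum is quadratic is also classical (see B.P.~Molinari \cite{Molinari}). Norms of finite Hilbert transforms attached to operators, like $h_{\cG}(N)$, are studied by A.~Pietsch and J.~Wenzel \cite{PW}. The difference from \cite{Anikushin} is that we take an infimum over strong processes and never need it to be attained. Continuity of the cost is therefore not needed for the construction, and can be studied afterwards.

Section \ref{SEC:Existence} contains the construction of $V$ and the proof of Theorem \ref{TH:Existence}. Theorem \ref{TH:Regularity} is proved in Section \ref{SEC:Regularity} and Theorem \ref{TH:Sharp} in Section \ref{SEC:Sharp}. Section \ref{SEC:Delay} deals with delay equations, and Section \ref{SEC:Discussion} with the scope of the results.

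\section{Penalized residuals and quadratic Lyapunov functionals}\label{SEC:Existence}
We use three elementary facts. Processes on adjacent intervals whose states agree at the common endpoint can be glued into one process. If $\chi$ is a bounded Lipschitz scalar function, then $\chi z$ is a process with residual $\chi\eta_{z}+\chi'Ez$. Finally, for $z\in\cZ$ the Fourier transform gives $i\omega E\hat z-S\hat z=\hat\eta_{z}$, that is,
\begin{equation}\label{EQ:Fourier}
\hat z(\omega)\in\DD\quad\text{and}\quad R_{\omega}\hat z(\omega)=\hat\eta_{z}(\omega)\quad\text{for almost all }\omega.
\end{equation}

\subsection{Construction of the functional}
Put $\mu_{m}(\omega):=\sum_{j=0}^{m}\omega^{2j}$.

\begin{lemma}\label{LEM:Penalty}
Under the hypotheses of Theorem \ref{TH:Existence}, for each $\delta<\alpha_{2}$ there are $\gamma,\varepsilon>0$ such that
\begin{equation}\label{EQ:Penalty}
\cF(z)-\delta|z|^{2}+\gamma\mu_{m}(\omega)|R_{\omega}z|^{2}\geq\varepsilon\big(|z|^{2}+|R_{\omega}z|^{2}\big)\quad\text{for all } z\in\DD,\ \omega\in\R.
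\end{equation}
\end{lemma}
\begin{proof}
Choose $\varepsilon>0$ with $\delta+2\varepsilon<\alpha_{2}$ and put $\cF_{1}:=\cF-(\delta+\varepsilon)|\cdot|^{2}$. Let $\eta:=R_{\omega}z$. By (POL$_{k}$) we can write $z=z_{1}+z_{2}$ with $R_{\omega}z_{1}=0$ and $|z_{2}|\leq K\langle\omega\rangle^{k}|\eta|$. Then $\cF_{1}(z_{1})\geq\varepsilon|z_{1}|^{2}$.

Since $Sz_{1}=i\omega Ez_{1}$ and $Sz_{2}=i\omega Ez_{2}-\eta$, we have $|z_{1}|_{\DD}\leq c\langle\omega\rangle|z_{1}|$ and $|z_{2}|_{\DD}\leq c\langle\omega\rangle^{k+1}|\eta|$. Under (MES) we also have $\|Cz_{1}\|\leq c|z_{1}|$ and $\|Cz_{2}\|\leq c\langle\omega\rangle^{k}|\eta|$. For either value of $m$ it follows that
\[
|\cF_{1}[z_{1},z_{2}]|\leq c\langle\omega\rangle^{m}|z_{1}||\eta|,\qquad|\cF_{1}(z_{2})|\leq c\langle\omega\rangle^{2m}|\eta|^{2}.
\]
Hence $\cF_{1}(z)\geq-(c^{2}/\varepsilon+c)\langle\omega\rangle^{2m}|\eta|^{2}$, which gives \eqref{EQ:Penalty} for large $\gamma$.
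\end{proof}

In the next two lemmas, $\cQ$ is any bounded Hermitian form on $\DD$ such that, for some $m\geq0$ and $\gamma>0$,
\begin{equation}\label{EQ:Q}
\cQ(z)+\gamma\mu_{m}(\omega)|R_{\omega}z|^{2}\geq0\quad\text{for all } z\in\DD,\ \omega\in\R.
\end{equation}
For $z\in\cX_{m}$ let $\cI_{+}(z)$ and $\cI_{-}(z)$ be the integrals of $\cQ(z)+\gamma\sum_{j=0}^{m}|\eta_{z}^{(j)}|^{2}$ over $(0,\infty)$ and $(-\infty,0)$ respectively. Both are bounded Hermitian forms on $\cX_{m}$. Define
\begin{equation}\label{EQ:V}
V(v):=\inf\{\cI_{+}(z)\mid z\in\cX_{m},\ v_{z}(0)=v\}\quad\text{for } v\in\Sm_{m}.
\end{equation}

\begin{lemma}\label{LEM:Storage}
The function $V$ is a bounded Hermitian form on $\Sm_{m}$, and
\begin{equation}\label{EQ:Sandwich}
-\cI_{-}(z)\leq V(v_{z}(0))\leq\cI_{+}(z)\quad\text{for all } z\in\cX_{m}.
\end{equation}
Every strong solution on $[0,T]$ with $v_{z}(0),v_{z}(T)\in\Sm_{m}$ satisfies
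\begin{equation}\label{EQ:Dissipation}
V(v_{z}(T))-V(v_{z}(0))+\int_{0}^{T}\big(\cQ(z)+\gamma|\eta_{z}|^{2}\big)dt\geq0.
\end{equation}
For $m=0$, every strong process on $[0,T]$ has its states in $\Sm_{0}$ and satisfies \eqref{EQ:Dissipation}.
\end{lemma}
\begin{proof}
The Plancherel theorem in $L_{2}(\R;\DD)$ and $L_{2}(\R;\WW)$, together with \eqref{EQ:Fourier} and \eqref{EQ:Q}, gives $\cI_{-}+\cI_{+}\geq0$ on $\cX_{m}$. If $z,z'\in\cX_{m}$ have the same state at $0$, then the past of $z$ glued to the future of $z'$ lies in $\cX_{m}$. Hence $\cI_{-}(z)+\cI_{+}(z')\geq0$. Taking the infimum over $z'$ gives \eqref{EQ:Sandwich}, and so $|V(v)|\leq c\|v\|^{2}_{\Sm_{m}}$.

Clearly $V(\lambda v)=|\lambda|^{2}V(v)$ for $\lambda\in\CC$. The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from the pairs with states $(v,v')$ at $0$ onto the pairs with states $(v+v',v-v')$. Taking infima in the parallelogram law for $\cI_{+}$, we get the parallelogram law for $V$. The polarization of $V$ is therefore biadditive and locally bounded, hence real bilinear. Since $V(iv)=V(v)$, the form $V$ is Hermitian.

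Let $z$ be a solution as in the statement. Choose $z^{-},z^{+}\in\cX_{m}$ whose states at $0$ are $v_{z}(0)$ and $v_{z}(T)$. Glue $z^{-}$ on $(-\infty,0)$, $z$ on $[0,T]$ and $z^{+}(\cdot-T)$ on $(T,\infty)$. At both junctions the residuals vanish with their derivatives of order less than $m$, so the result lies in $\cX_{m}$. Thus
\[
V(v_{z}(0))\leq\int_{0}^{T}\big(\cQ(z)+\gamma|\eta_{z}|^{2}\big)dt+\cI_{+}(z^{+}),
\]
and the infimum over $z^{+}$ gives \eqref{EQ:Dissipation}. For $m=0$ the gluing does not require $\eta_{z}=0$. Also, any strong process on $[0,T]$ extends to an element of $\cX_{0}$ by even reflection and a cut-off, so its states lie in $\Sm_{0}$.
\end{proof}

\begin{lemma}\label{LEM:Operator}
Let $m=0$. There is a symmetric operator $P\colon E\DD\to\WW$ with $V[u,v]=(u,Pv)$ for $u,v\in E\DD$. If $E\DD$ is dense in $\WW$, then $PE\in\cL(\DD;\WW)$ and
\begin{equation}\label{EQ:Riccati}
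2\re(Sz,PEz)+\cQ(z)\geq\gamma^{-1}|PEz|^{2}\quad\text{for all } z\in\DD.
\end{equation}
\end{lemma}
\begin{proof}
Take $z,z_{1}\in\DD$ and put $v=Ez$, $u=Ez_{1}$. Apply \eqref{EQ:Dissipation} to the strong process $t\mapsto z+tz_{1}$, divide by $T$ and let $T\to0$. This gives
\begin{equation}\label{EQ:Infinitesimal}
2\re V[u,v]+\cQ(z)+\gamma|u-Sz|^{2}\geq0\quad\text{for all } u\in E\DD.
\end{equation}
So the linear functional $u\mapsto V[u,v]$ has real part bounded below for $|u|\leq1$, and is therefore bounded in the norm of $\WW$. Let $Pv$ be its Riesz representative in the closure of $E\DD$. The operator $P$ is linear and symmetric because $V$ is Hermitian.

If $E\DD$ is dense, \eqref{EQ:Infinitesimal} extends to all $u\in\WW$ with $(u,Pv)$ in place of $V[u,v]$. The choice $u=Sz-\gamma^{-1}Pv$ gives \eqref{EQ:Riccati}. In turn, \eqref{EQ:Riccati} gives $\gamma^{-1}|Pv|^{2}\leq c|z|^{2}_{\DD}+2|z|_{\DD}|Pv|$, so $PE$ is bounded.
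\end{proof}

\subsection{Proof of Theorem \ref{TH:Existence}}
By Lemma \ref{LEM:Penalty}, the form $\cQ:=\cF-\delta|\cdot|^{2}$ satisfies \eqref{EQ:Q}. Lemma \ref{LEM:Storage} provides $V$, and \eqref{EQ:Dissipation} is \eqref{EQ:Lyap}.

Let $z\in C^{m}([0,T];\DD)$ be a solution and let $t\in[0,T]$. Take $\chi\in C_{c}^{\infty}(\R)$ equal to $1$ near $0$, and put $\tilde z(s):=\chi(s)\sum_{j=0}^{m}z^{(j)}(t)s^{j}/j!$. Since $Ez^{(j+1)}=Sz^{(j)}$ for $j<m$, the residual of $\tilde z$ equals $-Sz^{(m)}(t)s^{m}/m!$ near $s=0$. Hence $\tilde z\in\cX_{m}$ and $v_{z}(t)\in\Sm_{m}$. This proves item 1).

If $R_{\omega}z_{0}=0$, then $e^{i\omega t}z_{0}$ is a smooth solution along which $V$ is constant. So \eqref{EQ:Lyap} gives $\cF(z_{0})\geq\delta|z_{0}|^{2}$, which is item 2). \qed

\section{Hilbert's inequality and regularity of the functional}\label{SEC:Regularity}
\subsection{A weighted Hilbert inequality for Hermitian forms}
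We use the classical inequalities of Hilbert \cite[Chapters VIII and IX]{HLP}. The matrices $1/(r+s+1)$, $r,s\geq0$, and $1/(j-l)$, $j\ne l$ (with zero diagonal), have norm at most $\pi$ in $\ell_{2}$. The same bound then holds for sequences with values in a Hilbert space.

\begin{lemma}\label{LEM:Hilbert}
For $N\geq1$ we have $h_{\cG}(2N)\leq h_{\cG}(N)+\pi\|\cG\|$ and $h_{\cG}(N)\leq\pi\|\cG\|\lceil\log_{2}N\rceil$. With $h_{\cG}(0):=0$, every finitely supported sequence satisfies
\begin{equation}\label{EQ:WeightedHilbert}
|H_{\cG}(x)|\leq c\sum_{j}\big(1+h_{\cG}(|j|)\big)\|x_{j}\|^{2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ and $J$ be adjacent intervals of integers. By the first Hilbert inequality, the terms of $H_{\cG}(x)$ with one index in $I$ and the other in $J$ have total modulus at most
\begin{equation}\label{EQ:Adjacent}
\pi\|\cG\|\sum_{j\in I\cup J}\|x_{j}\|^{2}.
\end{equation}
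This gives the first claim. The second follows because $h_{\cG}(1)=0$ and $h_{\cG}$ is nondecreasing.

Split $\mathbb{Z}$ into the blocks $\{0\}$ and $\pm[2^{n},2^{n+1})$, $n\geq0$. A nonzero block has length at most $|j|$ for each of its elements $j$. So the terms with both indices in one block contribute at most $\sum h_{\cG}(|j|)\|x_{j}\|^{2}$. Adjacent blocks contribute at most $2\pi\|\cG\|\sum\|x_{j}\|^{2}$ by \eqref{EQ:Adjacent}. For the remaining pairs, either $jl\leq0$ or one of $|j|$, $|l|$ is at least twice the other. Then $|j-l|\geq(|j|+|l|+1)/6$, and the first Hilbert inequality bounds their contribution by $c\sum\|x_{j}\|^{2}$.
\end{proof}

\begin{proposition}\label{PROP:HI}
Every bounded Hermitian form on $\MM$ satisfies {\rm(HI)} if $\MM$ is a UMD space or is isomorphic to a complemented subspace of a $C^{*}$-algebra. The second case includes $C(Y;\mathbb{F})\times\Xi$.
\end{proposition}
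\begin{proof}
We have $H_{\cG}(x)=i\sum_{j}\cG[x_{j},y_{j}]$ with $y_{j}=\sum_{l\ne j}x_{l}/(j-l)$. For a UMD space the discrete Hilbert transform $x\mapsto y$ is bounded in $\ell_{2}(\mathbb{Z};\MM)$ \cite{BGM}. This settles the first case.

Let $\Pi$ be a bounded projector of a $C^{*}$-algebra onto $\MM$. The Grothendieck inequality in the form of U.~Haagerup \cite{Haagerup} states that for a bounded bilinear form $u$ on the algebra there are states $f_{1},\dots,f_{4}$ with
\[
|u(a,b)|\leq\|u\|\big(f_{1}(a^{*}a)+f_{2}(aa^{*})\big)^{1/2}\big(f_{3}(b^{*}b)+f_{4}(bb^{*})\big)^{1/2}.
\]
Applied to $u(a,b)=\cG[\Pi a,\Pi(b^{*})]$, it gives a continuous Hilbert seminorm $q$ on $\MM$ with $|\cG[x,y]|\leq q(x)q(y)$. By the second Hilbert inequality, $|H_{\cG}(x)|\leq\pi\sum q(x_{j})^{2}$. Finally, a Hilbert space $\mathbb{F}$ is complemented in $\cL(\mathbb{F})$ as one column. So $C(Y;\mathbb{F})\times\Xi$ is complemented in $C(Y;\cL(\mathbb{F}))\oplus\cL(\Xi)$.
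\end{proof}

\subsection{The cost on a half-line}
Under (MES), formula \eqref{EQ:Fourier} gives, for $z\in\cZ$ and almost all $\omega$,
\begin{equation}\label{EQ:CBound}
\|C\hat z(\omega)\|\leq Ka_{z}(\omega),\quad\text{where } a_{z}^{2}:=|\hat z|^{2}+|\hat\eta_{z}|^{2}.
\end{equation}
For strong $z$, the Plancherel theorem in $L_{2}(\R;\DD)$ then yields
\begin{equation}\label{EQ:WholeLine}
\int_{\R}\cF(z)dt=\int_{\R}\cG(C\hat z)d\omega,\qquad\Big|\int_{\R}\cF(z)dt\Big|\leq c\|z\|^{2}_{\cZ}.
\end{equation}
So the only difficulty is the sharp cut-off in time. The following estimate takes the place of (QF).

\begin{lemma}\label{LEM:HalfLine}
Under {\rm(MES)}, every strong $z\in\cZ$ satisfies $\big|\int_{0}^{\infty}\cF(z)dt\big|\leq c\|z\|^{2}_{w_{\cG}}$.
\end{lemma}
\begin{proof}
Truncating $\hat z$ to $[-N,N]$ gives strong processes that converge to $z$ in $L_{2}(\R;\DD)$ and have no larger weighted norm. So we may assume that $\hat z$ has compact support.

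For $t>0$ put $\chi(t):=1-e^{-t}$ and $g(t):=1-\chi(t)^{2}=2e^{-t}-e^{-2t}$, and let both functions vanish for $t\leq0$. Then
\[
\int_{0}^{\infty}\cF(z)dt=\int_{\R}\cF(\chi z)dt+\int_{\R}g\,\cF(z)dt.
\]
The first term is at most $c\|z\|^{2}_{\cZ}$ in modulus by \eqref{EQ:WholeLine}. By Fourier inversion and the Fubini theorem, the second equals
\[
\frac{1}{2\pi}\iint\Gamma(\omega-\omega')\,\cG[C\hat z(\omega),C\hat z(\omega')]\,d\omega\,d\omega',\qquad
\Gamma(s):=\int_{\R}g(t)e^{ist}dt=\frac{2}{1-is}-\frac{1}{2-is}.
\]
The function $\Gamma$ is bounded and $\Gamma(s)=i/s+O(s^{-2})$ at infinity. Hence, for $\omega\in[j,j+1)$ and $\omega'\in[l,l+1)$, the value $\Gamma(\omega-\omega')$ differs from $i/(j-l)$ (read as $0$ if $j=l$) by at most $c\langle j-l\rangle^{-2}$. Put
\[
x_{j}:=\int_{j}^{j+1}C\hat z(\omega)d\omega,\qquad b_{j}:=\Big(\int_{j}^{j+1}a_{z}^{2}d\omega\Big)^{1/2}.
\]
By \eqref{EQ:CBound} we have $\|x_{j}\|\leq\int_{j}^{j+1}\|C\hat z\|d\omega\leq Kb_{j}$. Therefore
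\[
\Big|\int_{\R}g\,\cF(z)dt-\frac{H_{\cG}(x)}{2\pi}\Big|\leq c\sum_{j,l}\frac{b_{j}b_{l}}{\langle j-l\rangle^{2}}\leq c\|z\|^{2}_{\cZ}.
\]
It remains to use \eqref{EQ:WeightedHilbert} and the inequality $1+h_{\cG}(|j|)\leq w_{\cG}(\omega)$ for $\omega\in[j,j+1)$.
\end{proof}

\begin{lemma}\label{LEM:Density}
Every $z\in\cZ$ is a limit in $\cZ$ of strong processes. Let $I$ be a closed interval, possibly a point or a half-line. If $v_{z}=0$ on $I$ and $z=0$ almost everywhere on $I$, the approximating processes can be chosen with the same two properties.
\end{lemma}
\begin{proof}
For $\rho\in C_{c}^{\infty}(\R)$ the process $\rho*z$ has residual $\rho*\eta_{z}$. It is strong because $S(\rho*z)=E(\rho'*z)-\rho*\eta_{z}$ lies in $L_{2}(\R;\WW)$. It tends to $z$ along an approximate identity. In the second case, the parts of $z$ to the left and to the right of $I$, extended by zero, belong to $\cZ$. Mollify the left part with kernels supported in $(-\infty,0)$ and the right part with kernels supported in $(0,\infty)$.
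\end{proof}

\begin{lemma}\label{LEM:Cost}
Under {\rm(MES)} and {\rm(HI)}, for each interval $I$ the form $\int_{I}\cF(z)dt$ extends to a bounded form $\cJ_{I}$ on $\cZ$ that depends only on $z|_{I}$. Moreover, $\cJ_{\R}(z)=\int_{\R}\cF(\hat z)d\omega$ for all $z\in\cZ$.
\end{lemma}
\begin{proof}
Boundedness on strong processes follows from Lemma \ref{LEM:HalfLine} and \eqref{EQ:WholeLine} by translations and differences. Lemma \ref{LEM:Density} gives the extension. It also shows that $\cJ_{I}[z,z']=0$ for all $z\in\cZ$ whenever $z'$ vanishes on $I$. Both sides of the last identity are continuous on $\cZ$ by \eqref{EQ:CBound}, and they agree on strong processes.
\end{proof}

\subsection{Proof of Theorem \ref{TH:Regularity}}
From now until the end of this section, $V$ is given by \eqref{EQ:V} with $m=0$, $\cQ=\cF-\delta|\cdot|^{2}$ and $\gamma$ from Lemma \ref{LEM:Penalty}. Item 1) is contained in Lemmas \ref{LEM:Storage} and \ref{LEM:Operator}. By Lemma \ref{LEM:HalfLine} and \eqref{EQ:WholeLine} we have $|\cI_{\pm}(z)|\leq c\|z\|^{2}_{w_{\cG}}$, so item 2) follows from \eqref{EQ:Sandwich}.

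Assume (HI). By item 2) and Lemma \ref{LEM:Density}, the form $z\mapsto V(v_{z}(0))$ extends to a bounded form $\widetilde V$ on $\cZ$. The same lemma with $I=\{0\}$ shows that $\widetilde V[z,z']=0$ whenever $v_{z'}(0)=0$. Hence $\widetilde V$ descends to a bounded form on the quotient $\TT$, and this form extends $V$. The claim about $\cJ_{I}$ is Lemma \ref{LEM:Cost}.

All terms in \eqref{EQ:Dissipation} are now continuous on $\cZ$, so this inequality holds for every $z\in\cZ$. A solution on $[0,T]$ with $v_{z}(0),v_{z}(T)\in\TT$ extends by gluing to an element of $\cZ$, which gives \eqref{EQ:Lyap}. Finally, a cut-off shows that the states of any solution at interior points belong to $\TT$. \qed

\subsection{Optimal processes and prescribed spaces of initial data}
For $v_{0}\in\TT$ let $\mathfrak{M}_{v_{0}}$ be the set of solutions on $(0,\infty)$ with $v_{z}(0)=v_{0}$. Each of them extends to an element of $\cZ$. So under (MES) and (HI) its cost $\cJ:=\cJ_{(0,\infty)}$ is defined.

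\begin{proposition}\label{PROP:Regulator}
Let {\rm(MES)} and {\rm(HI)} hold and let $\alpha_{2}>0$. Then $\cJ$ has a unique minimizer on each nonempty $\mathfrak{M}_{v_{0}}$. Suppose that $\mathfrak{M}_{v_{0}}\neq\emptyset$ for all $v_{0}$ in a Banach space $\EE_{0}$ continuously embedded into $\TT$. Then the minimizer is given by a bounded linear operator $\EE_{0}\to L_{2}(0,\infty;\UU)$, and the optimal cost is a bounded Hermitian form on $\EE_{0}$.
\end{proposition}
\begin{proof}
Extend $z\in\mathfrak{M}_{v_{0}}$ by the past of a process of least norm through $v_{0}$. Lemma \ref{LEM:Cost} gives
\begin{equation}\label{EQ:QF}
|\cJ(z)|\leq c\big(\|v_{0}\|^{2}_{\TT}+\|z\|^{2}_{L_{2}}\big).
\end{equation}
Extending $z\in\mathfrak{M}_{0}$ by zero, we get $\cJ(z)=\int_{\R}\cF(\hat z)d\omega$. These two facts are the counterparts of (QF) and (FT), and the rest is the argument of \cite{LY,Anikushin}.

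By \eqref{EQ:Fourier} and $\alpha_{2}>0$, the form $\cJ$ is coercive on the closed subspace $\mathfrak{M}_{0}$ of $L_{2}(0,\infty;\UU)$. By the Lax--Milgram theorem, a nonempty $\mathfrak{M}_{v_{0}}$ contains exactly one $z^{0}$ with $\cJ[z^{0},z']=0$ for all $z'\in\mathfrak{M}_{0}$. This $z^{0}$ is the unique minimizer. The characterization and \eqref{EQ:QF} show that the map $v_{0}\mapsto z^{0}$ is linear and closed, hence bounded. The last claim follows from \eqref{EQ:QF}.
\end{proof}

Continuity of $V$ in a prescribed norm can also be checked in the frequency domain, and (HI) is not needed for this.

\begin{proposition}\label{PROP:Prescribed}
In Example \ref{EX:Main} let $\WW=\HH$ and let the hypotheses of Theorem \ref{TH:Regularity} hold. If $\varkappa$ exceeds the growth bound of $G(t)$, then for all $v\in\cD(A)$
\[
|V(v)|\leq cN(v)^{2},\qquad N(v)^{2}:=|v|^{2}+\int_{\R}\big\|C\big((\varkappa+i\omega-A)^{-1}v,0\big)\big\|^{2}_{\MM}d\omega.
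\]
\end{proposition}
\begin{proof}
The function $z^{0}(t):=(e^{-\varkappa t}G(t)v,0)$ is a strong process on $(0,\infty)$ with residual $-\varkappa Ez^{0}$. The value $V(v)$ is the infimum of $\cI_{+}(z^{0}+z')$ over the strong $z'\in\cZ$ vanishing for $t\leq0$. Extend $z^{0}$ by zero as an element of $L_{2}(\R;\DD)$. The Plancherel theorem and \eqref{EQ:CBound} give $|\cI_{+}(z^{0})|\leq cN(v)^{2}$ and $|\cI_{+}[z^{0},z']|\leq cN(v)\|z'\|_{\cZ}$. By \eqref{EQ:Penalty} we have $\cI_{+}(z')\geq\varepsilon\|z'\|^{2}_{\cZ}$. These three bounds give the claim.
\end{proof}

\begin{remark}\label{REM:Same}
Suppose that all hypotheses of \cite[Theorem 1.2]{Anikushin} hold. With matching constants $\gamma$ and $\delta$, the functional built there is the minimum of $\cI_{+}$, understood through (QF), over all processes on $(0,\infty)$ starting at $v$. Let $v=Ez_{0}$ with $z_{0}\in\DD$, and let $\chi\in C_{c}^{\infty}(\R)$ satisfy $\chi(0)=1$. By one-sided mollification and cut-off, $\chi z_{0}+C_{c}^{\infty}((0,\infty);\DD)$ is dense both among all such processes and among the strong ones, in the respective norms. On this set the two costs are the same integral. Hence the two functionals coincide on $E\DD$.
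\end{remark}

\section{Sharpness of the results}\label{SEC:Sharp}
If $G(t)$ is exponentially stable, then $G(T)v\to0$ in $\cD(A)$ for $v\in\cD(A)$. So every weak Lyapunov functional satisfies
\begin{equation}\label{EQ:Free}
V(v)\leq\int_{0}^{\infty}\cF(G(t)v,0)dt\quad\text{for all } v\in\cD(A).
\end{equation}

\subsection{Proof of Theorem \ref{TH:Sharp}}
1). Reversing the order of a sequence changes the sign of $H_{\cG}$. So on each block $I_{n}=[2^{n},2^{n+1})$, $n\geq0$, we can choose $x^{n}=(x_{j})_{j\in I_{n}}$ with
\[
\sum_{j\in I_{n}}\|x_{j}\|^{2}\leq1\quad\text{and}\quad H_{\cG}(x^{n})\leq-\tfrac12h_{\cG}(2^{n}).
\]
Write $x_{j}=b_{j}u_{j}$ with $b_{j}=\|x_{j}\|$ and $\|u_{j}\|\leq1$. Define $C_{0}\in\cL(\ell_{1};\MM)$ by $C_{0}e_{j}:=u_{j}$. We have $\cD(A)\subset\ell_{1}$ and, by the Cauchy--Schwarz inequality,
\[
\|(i\omega-A)^{-1}\|^{2}_{\cL(\ell_{2};\ell_{1})}\leq\sum_{j}\frac{1}{1+(j-\omega)^{2}}\leq c_{0}\quad\text{for all }\omega.
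\]
Thus (RES) holds, and $\alpha_{2}>0$ as soon as $\Lambda>c_{0}\|\cG\|$.

Put $v^{n}:=\sum_{j\in I_{n}}b_{j}e_{j}$, so that $|v^{n}|\leq1$. Since $|(2-is)^{-1}-i/s|\leq2s^{-2}$, inequality \eqref{EQ:Free} gives
\begin{equation}\label{EQ:Lower}
V(v^{n})\leq\sum_{j,l\in I_{n}}\frac{\cG[x_{j},x_{l}]}{2-i(j-l)}\leq H_{\cG}(x^{n})+c\leq-\tfrac12h_{\cG}(2^{n})+c
\end{equation}
with $c$ independent of $n$. If (HI) fails, $V$ is therefore unbounded in the norm of $\HH$. Here $\TT=\HH$ because $G(t)$ is a group.

Fix a Schwartz function $\chi$ with $\chi(0)=1$ and $\hat\chi$ supported in $[-1,1]$. The strong process
\[
z^{n}(t):=\Big(\chi(t)\sum_{j\in I_{n}}b_{j}e^{ijt}e_{j},\,0\Big)
\]
has state $v^{n}$ at $0$ and residual $(\chi'+\chi)\sum_{j\in I_{n}}b_{j}e^{ijt}e_{j}$. Its Fourier transform is supported in $[0,2^{n+1}]$, so $\|z^{n}\|^{2}_{w}\leq cw(2^{n+1})$. The assumed bound on $V$ and \eqref{EQ:Lower} give $h_{\cG}(2^{n})\leq cw(2^{n+1})$. For $2^{n+1}\leq|\omega|<2^{n+2}$, Lemma \ref{LEM:Hilbert} now yields
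\[
w_{\cG}(\omega)\leq1+h_{\cG}(2^{n})+2\pi\|\cG\|\leq c'w(\omega).
\]
For $|\omega|<2$ the same bound follows from $w\geq1$.

2). The construction imitates the all-pass completion of finite-dimensional system theory. Apply Lemmas \ref{LEM:Storage} and \ref{LEM:Operator} to the time-reversed system $(E,-S)$ with $\cQ=|\cdot|^{2}$, $m=0$ and $\gamma=1$. We obtain the form
\[
V_{-}(v)=\inf\Big\{\int_{-\infty}^{0}\big(|z|^{2}+|\eta_{z}|^{2}\big)dt\ \Big|\ z\in\cX_{0},\ v_{z}(0)=v\Big\}
\]
and a symmetric $P_{-}\in\cL(\cD(A);\HH)$ with $V_{-}(v)=(v,P_{-}v)$ on $\cD(A)$. Moreover,
\[
\cN(z):=|z|^{2}-2\re(Sz,P_{-}v)\geq|P_{-}v|^{2}\quad\text{for } z=(v,\xi)\in\DD.
\]
Since $\re(i\omega v,P_{-}v)=0$, we have for every $\omega$
\[
\cN(z)=|z|^{2}+2\re(R_{\omega}z,P_{-}v)\leq|z|^{2}+2|R_{\omega}z|^{2}+\tfrac12\cN(z).
\]
Hence $0\leq\cN(z)\leq2|z|^{2}+4|R_{\omega}z|^{2}$. So $\cF(z):=\Lambda|\xi|^{2}-\cN(z)$ satisfies (MES), with $\MM$ the product of $\Xi$ and the Hilbert space generated by the seminorm $\cN^{1/2}$. If $R_{\omega}z=0$, then $\cN(z)=|z|^{2}\leq c_{1}|\xi|^{2}$ by exponential stability. Thus $\Lambda:=2c_{1}$ gives $\alpha_{2}\geq1$.

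Let $v\in\cD(A)$ and $v(t)=G(t)v$. This function is continuous in $\cD(A)$ and continuously differentiable in $\HH$. By the symmetry of $P_{-}$,
\[
V_{-}(v(t))-V_{-}(v(s))=\re\big(v(t)-v(s),P_{-}v(t)+P_{-}v(s)\big).
\]
So $\frac{d}{dt}V_{-}(v(t))=2\re(Av(t),P_{-}v(t))$, that is, $\cF(v(t),0)=\frac{d}{dt}V_{-}(v(t))-|v(t)|^{2}$. Now \eqref{EQ:Free} gives
\[
V(v)\leq-V_{-}(v)-\int_{0}^{\infty}|G(t)v|^{2}dt\leq-\|v\|^{2}_{\TT}.
\]
The last step follows by gluing any past from the definition of $V_{-}$ to the free motion. \qed

\subsection{Three examples}\label{SUBSEC:Examples}
\begin{example}[The logarithm occurs]
On $\MM=\ell_{1}$ consider $\cG[x,y]:=i\sum_{j,l}\operatorname{sign}(j-l)x_{j}\overline{y_{l}}$. For the sequence $(N^{-1/2}e_{j})_{j=1}^{N}$ the value of $H_{\cG}$ is $-N^{-1}\sum_{j\ne l}|j-l|^{-1}\sim-2\log N$. So $w_{\cG}(\omega)$ is of exact order $\log(2+|\omega|)$. By Theorem \ref{TH:Sharp}, the restriction on $\EE$ in the second part of Corollary \ref{COR:Main} cannot simply be omitted, even for an exponentially stable group with $B=I$.
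\end{example}

\begin{example}[For $k=0$ the value $m=2$ is optimal]
Let $A_{0}e_{j}=\lambda_{j}e_{j}$ in $\ell_{2}$ with $\lambda_{j}=ij-1$. Take $\WW=\HH=\ell_{2}\times\ell_{2}$, $A=A_{0}\oplus A_{0}$, $B\xi=(0,\xi)$ and
\[
\cF(v,\xi)=|\xi|^{2}+2\re(A_{0}v_{1},A_{0}v_{2}).
\]
Then (POL$_{0}$) holds. If $R_{\omega}z=0$, then $v_{1}=0$ and $|v_{2}|\leq|\xi|$, so $\alpha_{2}\geq1/2$. With $\sigma=|\lambda_{j}|^{2}/2$ consider the smooth solution $v_{1}=e^{\lambda_{j}t}e_{j}$, $\xi=-\sigma v_{1}$, $v_{2}=-\sigma tv_{1}$. Its state tends to zero in a two-dimensional subspace, and its total cost is $\sigma^{2}/2-\sigma|\lambda_{j}|^{2}/2=-|\lambda_{j}|^{4}/8$. So \eqref{EQ:Lyap} with $\delta\geq0$ forces $V(e_{j},0)\leq-j^{4}/8$. On the other hand, a cut-off of the free motion shows that $\|(e_{j},0)\|_{\Sm_{1}}\leq cj$. Thus $V$ cannot be bounded on $\Sm_{1}$.
\end{example}

\begin{example}[A growth restriction is needed]
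Let $Ae_{j}=(ij-e^{-j})e_{j}$ in $\ell_{2}$, $B=0$ and $\cF=|\xi|^{2}-|v|^{2}$. The spectrum avoids $i\R$ and $\alpha_{2}=1$. Along the free motion, \eqref{EQ:Lyap} with $\delta\geq0$ forces $V(e_{j})\leq-e^{j}/2$. Since $\|e_{j}\|_{\Sm_{m}}$ grows polynomially in $j$, no such $V$ is bounded on any $\Sm_{m}$.
\end{example}

\section{Applications to delay equations of neutral and mixed type}\label{SEC:Delay}
Let $\EE=C([-\tau,0];\CC^{n})$, $\HH=\CC^{n}\times L_{2}(-\tau,0;\CC^{n})$ and $x_{t}(\theta)=x(t+\theta)$. For arbitrary $D,L\in\cL(\EE;\CC^{n})$ and $\widetilde B\in\cL(\Xi;\CC^{n})$ consider
\begin{equation}\label{EQ:Delay}
\frac{d}{dt}Dx_{t}=Lx_{t}+\widetilde B\xi(t).
\end{equation}
In \cite{Anikushin} it is assumed that $D\phi=\phi(0)+D_{0}\phi$, where $D_{0}$ is non-atomic at zero and has no singular part. We make no such assumption. For example, $D\phi=\phi(-\tau/2)$ gives equations with both delayed and advanced arguments, which need not generate a semigroup.

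Put $e_{p}(\theta):=e^{p\theta}$ and define the characteristic matrix by $\Delta(p)x:=pD(e_{p}x)-L(e_{p}x)$. We fix $\nu\in\R$ and assume that
\begin{equation}\label{EQ:Char}
\Delta(p)\text{ is invertible and }\|\Delta(p)^{-1}\|\leq\frac{c}{1+|p|}\quad\text{for }\re p=-\nu.
\end{equation}
This holds, for instance, if on this line $\det\Delta(p)\ne0$ and the determinant of $x\mapsto D(e_{p}x)$ is bounded away from zero.

\begin{theorem}\label{TH:Delay}
Assume \eqref{EQ:Char} and let $\cG$ be any bounded Hermitian form on $\EE\times\Xi$. The following are equivalent.

1). There is $\varepsilon>0$ such that $\cG(e_{p}\Delta(p)^{-1}\widetilde B\xi,\xi)\geq\varepsilon|\xi|^{2}$ for all $\xi\in\Xi$ and $\re p=-\nu$.

2). There are $P=P^{*}\in\cL(\HH)$ and $\delta>0$ such that $V(v):=(v,Pv)_{\HH}$ satisfies
\[
e^{2\nu T}V(v(T))-V(v(0))+\int_{0}^{T}e^{2\nu t}\cG(x_{t},\xi(t))dt\geq\delta\int_{0}^{T}e^{2\nu t}\big(|v(t)|^{2}_{\HH}+|\xi(t)|^{2}\big)dt.
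\]
Here $v(t)=(Dx_{t},x_{t})$, and $x\in C([-\tau,T];\CC^{n})$, $\xi\in L_{2}(0,T;\Xi)$ is any pair solving \eqref{EQ:Delay} in the sense of distributions.
\end{theorem}
\begin{proof}
Item 1) follows from item 2) applied to the solution $e^{pt}\Delta(p)^{-1}\widetilde B\xi$ with the control $e^{pt}\xi$.

For the converse we treat the boundary condition as one more equation. Put $\UU=\HH\times\Xi$, $\WW=\HH\times\CC^{n}$ and $\DD=\CC^{n}\times W^{1,2}(-\tau,0;\CC^{n})\times\Xi$. For $z=(y,\phi,\xi)$ let
\[
Ez:=(y,\phi,0),\qquad Sz:=(\nu y+L\phi+\widetilde B\xi,\ \nu\phi+\phi',\ D\phi-y),\qquad\cF(z):=\cG(\phi,\xi).
\]
The operator $S$ with domain $\DD$ is closed. With $p=-\nu+i\omega$ we have
\[
R_{\omega}z=(py-L\phi-\widetilde B\xi,\ p\phi-\phi',\ y-D\phi).
\]
The kernel of $R_{\omega}$ is described by $\phi=e_{p}\Delta(p)^{-1}\widetilde B\xi$ and $y=D\phi$. On it $|z|\leq c|\xi|$, so item 1) gives $\alpha_{2}>0$.

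To solve $R_{\omega}z=(f,\psi,g)$, put $\phi_{1}(\theta):=\int_{\theta}^{0}e^{p(\theta-s)}\psi(s)ds$ and take
\[
\xi=0,\qquad\phi=\phi_{1}+e_{p}\Delta(p)^{-1}(f-pg-pD\phi_{1}+L\phi_{1}),\qquad y=g+D\phi.
\]
By \eqref{EQ:Char} this gives (POL$_{0}$). The Sobolev inequality applied to $e^{-i\omega\theta}\phi(\theta)$ gives $\|\phi\|_{\EE}\leq c(|\phi|_{L_{2}}+|p\phi-\phi'|_{L_{2}})$, which is (MES) with $\MM=\EE\times\Xi$. Proposition \ref{PROP:HI} gives (HI). So Theorem \ref{TH:Regularity} with $0<\delta<\alpha_{2}$ provides a bounded form $V$ on $\TT$.

We claim that $\HH\times\{0\}$ is continuously embedded into $\TT$. Let $y\in\CC^{n}$ and $\phi\in C_{c}^{\infty}((-\tau,0);\CC^{n})$, and let $u$ be $\phi$ extended by zero to $\R$. Fix $\chi\in C_{c}^{\infty}(\R)$ with $\chi(0)=1$. The process $\chi(t)(y,u_{t},0)$ has state $(y,\phi,0)$ at $0$ and residual
\[
\big((\chi'-\nu\chi)y-\chi Lu_{t},\ (\chi'-\nu\chi)u_{t},\ \chi\,(y-Du_{t})\big).
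\]
The functions $t\mapsto Lu_{t}$ and $t\mapsto Du_{t}$ are convolutions of $u$ with finite measures, so their norms in $L_{2}(\R)$ are at most $c|\phi|_{L_{2}}$. Hence $\|(y,\phi,0)\|_{\TT}\leq c|(y,\phi)|_{\HH}$. The claim follows by density, since $\TT$ is complete and both spaces embed into $\WW_{-}$. Thus the restriction of $V$ to $\HH\times\{0\}$ is given by some $P=P^{*}\in\cL(\HH)$.

Finally, let $x$ and $\xi$ be as in item 2), and let $\tilde x$ and $\tilde\xi$ be their mollifications in time. On $[a,b]\subset(0,T)$ the function $e^{\nu t}(D\tilde x_{t},\tilde x_{t},\tilde\xi(t))$ is a strong solution of \eqref{EQ:System} once the mollifier has small support. So it satisfies \eqref{EQ:Lyap} on $[a,b]$. We pass to the limit using the uniform convergence of $\tilde x$ on $[a-\tau,b]$ and the $L_{2}$-convergence of $\tilde\xi$. Then we let $a\to0$ and $b\to T$.
\end{proof}

\begin{remark}
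The equations treated in \cite[Theorem 4.3]{Anikushin} satisfy \eqref{EQ:Char}. For them the resolvent of the generator in $\HH$ is bounded on the line $\re p=-\nu$ \cite[Theorem 4.2]{Anikushin}. Take a smooth $\beta$ with $0\leq\beta\leq1$ and $\beta(0)=1$, supported so close to $0$ that the matrices $x\mapsto D(\beta e_{p}x)$ are uniformly invertible on the line. A vector of the form $(0,\beta e_{p}x,0)$ then produces any third component $g$ of $R_{\omega}z$, and the resolvent corrects the first two components. So $R_{\omega}z=(f,0,g)$ has a solution with $\xi=0$ and $|z|\leq c(|f|+|g|)$. For this solution $\Delta(p)\phi(0)=f-pg$ and $\phi=e_{p}\phi(0)$, which gives \eqref{EQ:Char}.
\end{remark}

\section{Discussion}\label{SEC:Discussion}
The results separate two questions that assumption (QF) settles at once. Existence of a quadratic Lyapunov functional on smooth states follows from the frequency inequality and a polynomial resolvent bound. Its continuity in the natural norm is a different matter: under (POL$_{0}$) and (MES), the loss in the worst case is measured by the constants $h_{\cG}(N)$. For the usual spaces of measurements these constants are bounded, which is why Section \ref{SEC:Delay} needs no structural theory of solutions.

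We have not characterized, for an individual system and form, when a Lyapunov functional is bounded on a prescribed space larger than $\TT$. Proposition \ref{PROP:Prescribed} gives a sufficient condition, and Theorem \ref{TH:Sharp} shows that some condition is needed. We also make no claim about the sign properties of $V$ or about invariant manifolds for equations without a semigroup.

\end{document}
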